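\documentclass[10pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Execution games and price manipulation in order books with time-varying liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-neutral traders who share an Obizhaeva--Wang order book with zero spread have in general no open-loop Nash equilibrium in continuous time, even if they may randomize. We show that with the trading dependent spread of Fruth, Sch\"oneborn and Urusov a mixed equilibrium exists for every continuous deterministic liquidity pattern, without added trading costs. For purely transient impact with exponential resilience, we then show that the price manipulation which the spread removes for a single trader governs the game. Pure equilibria exist for all orders and all trading windows if and only if the zero spread model is free of price manipulation. We compare the total costs of $N\ge2$ competing buyers with those of one buyer of the pooled order. The worst ratio is exactly $2N/(N+1)$ over patterns without transaction-triggered price manipulation, exactly $(2N/(N+1))^2$ over patterns without price manipulation, and infinite over all patterns. Even the best equilibrium can have a ratio exponential in $N$. For every pattern, opening the market only when the single buyer would trade restores the first bound.
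\end{abstract}

\section{Introduction}

The depth and the resilience of order books follow predictable intraday patterns. Fruth, Sch\"oneborn and Urusov (2014) built such patterns into the model of Obizhaeva and Wang (2013) and studied how a single investor should use them. They compared two versions of the market. In the \emph{zero spread model}, a purchase lifts the bid together with the ask. Depending on the pattern, this model admits price manipulation in the sense of Huberman and Stanzl (2004), only the transaction-triggered price manipulation of Alfonsi, Schied and Slynko (2012), or neither. In the \emph{dynamic spread model}, a purchase has no immediate effect on the bid, and neither kind of manipulation ever occurs. For a single investor, the three regimes therefore look like artefacts of neglecting the spread.

A pattern that one trader can predict is known to the others as well, and each of them would like to reach the deep part of the day just ahead of the rest. The value of liquidity is thus a question about equilibrium. Even for constant liquidity, the zero spread model gives no answer. Sch\"oneborn (2008) found that its discrete time equilibria oscillate as the grid is refined; see also Schied and Zhang (2019). Schied, Strehle and Zhang (2017) for two traders, and Campbell and Nutz (2025a) for $N$ traders, proved that there is in general no equilibrium in continuous time. Campbell and Nutz (2025b) showed that randomization does not help. Existence has been recovered by adding a cost on the trading rate, as in Strehle (2017), or a cost on block orders that must take precisely tuned values.

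We show that the dynamic spread suffices. As in these papers, traders are risk-neutral, order sizes are common knowledge, and strategies are open-loop. For every continuous deterministic pattern and any collection of buyers and sellers, a mixed equilibrium exists, and every limit point of discrete time equilibria is an equilibrium (Theorem~\ref{thm:ex}). This holds for all positive continuous decay kernels, with or without permanent impact. The result is sharp in the following sense: it fails if any fixed positive fraction of the impact passes immediately to the opposite quote (Proposition~\ref{prop:theta}).

Our main finding is that competition brings the three regimes of the zero spread model back into the dynamic spread model. Suppose that impact is purely transient and resilience is exponential. Then pure equilibria exist for all orders and all trading windows if and only if the zero spread model is free of price manipulation (Theorem~\ref{thm:pure}). The regimes also determine what competition costs. Divide the total equilibrium costs of $N\ge2$ buyers by the minimal costs of the pooled order. Theorem~\ref{thm:cost} gives the supremum of this ratio over all orders, all equilibria and all patterns in each class:
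\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c}
Condition on the zero spread model & Worst ratio with dynamic spread\\ \hline
no transaction-triggered price manipulation & $2N/(N+1)$\\
no price manipulation & $\big(2N/(N+1)\big)^2$\\
none & $\infty$
\end{tabular}
\end{center}
In the last class, the ratio of even the best equilibrium can exceed any number below $2e^{2N-3}$. There is a remedy which needs no information about the orders. If the market opens only at the times at which a single optimal buyer trades, then the equilibrium is unique and pure, and the ratio is less than two (Corollary~\ref{cor:cal}).

The single investor problem with general deterministic liquidity was solved by Bank and Fruth (2014), and manipulation criteria for other book shapes are due to Alfonsi and Infante Acevedo (2014). The closest efficiency result known to us is the cost of anarchy computed by Campbell and Nutz (2025a) for constant liquidity and added block costs. Singular kernels exclude block orders and lie outside our assumptions; for games with power-law impact see arXiv:2612.50826. Several of our tools are borrowed. The existence proof follows the approach to discontinuous games of Dasgupta and Maskin (1986), Simon (1987) and Reny (1999). Uniqueness and de-randomization under convexity are proved as in Rosen (1965) and Campbell and Nutz (2025b). Bounding inefficiency through first order conditions is standard in routing, and the constant $4N^2/(N+1)^2$ occurs in the online routing problem of Harks, Heinz and Pfetsch (2009). The race in Section~\ref{sec:runs} resembles the all-pay auction of Baye, Kovenock and de Vries (1996) and the market runs of Bernardo and Welch (2004).

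Section~\ref{sec:model} sets up the game and Section~\ref{sec:ex} proves existence. After some preparations in Section~\ref{sec:prep}, we treat pure equilibria in Section~\ref{sec:pure} and the costs of competition in Section~\ref{sec:cost}. Section~\ref{sec:examples} contains closed forms for constant liquidity and for many small buyers, and Section~\ref{sec:concl} lists what remains open.

\section{Model description}\label{sec:model}

We first describe how orders move the two quotes and then define the game.

\subsection{Order book and price impact}

Without the large traders, the best ask and the best bid both equal a martingale $S^u$ on $[0,T]$. Buying one share at time $s$ raises the ask at a later time $t$ by $\gamma+G(s,t)$ and the bid by $H(s,t)$. Sales act symmetrically.

\begin{assumption}[Basic assumptions]\label{ass}\mbox{}\\
The permanent impact $\gamma\ge0$ is constant. The functions $G$ and $H$ are deterministic and continuous on $\{0\le s\le t\le T\}$, with $G>0$, $0\le H\le\gamma$ and $H(t,t)=0$.
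\end{assumption}

The dynamic spread model of Fruth, Sch\"oneborn and Urusov (2014) is the case
\begin{equation}\label{eq:exp}
G(s,t)=K_se^{-(R_t-R_s)},\qquad H(s,t)=\gamma\big(1-e^{-(R_t-R_s)}\big),\qquad R_t:=\int_0^t\rho_r\,dr,
\end{equation}
in which the depth of the book is $1/(\gamma+K_t)$. By \emph{exponential resilience} we mean \eqref{eq:exp} with $K>0$ continuous and $\rho>0$ integrable.

Orders that reach the same side of the book at the same instant pay the same average price. For a continuous kernel $F$ and finite signed measures $\mu,\nu$ on $[0,T]$ we therefore put
$$
p^F_\mu(t):=\int_{[0,t)}F(s,t)\,\mu(ds)+\frac12F(t,t)\mu(\{t\}),\qquad B_F(\mu,\nu):=\int p^F_\mu\,d\nu .
$$
With $\hat F(s,t):=F(s\wedge t,s\vee t)$, Fubini's theorem gives
\begin{equation}\label{eq:sym}
B_F(\mu,\nu)+B_F(\nu,\mu)=\iint\hat F\,d\mu\,d\nu .
\end{equation}
An order flow is a pair $z=(\xi,\eta)$ of finite nonnegative measures, the purchases and the sales. We write $|\xi|$ for the total mass and call $\|z\|:=|\xi|+|\eta|$ the \emph{volume}. The impact costs that $z$ imposes on $z'=(\xi',\eta')$ are
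\begin{equation}\label{eq:C}
\cC(z,z'):=B_{\gamma+G}(\xi,\xi')+B_{\gamma+G}(\eta,\eta')-B_H(\eta,\xi')-B_H(\xi,\eta').
\end{equation}
This form is discontinuous under weak convergence, because it matters who trades first. By \eqref{eq:sym}, however, $z\mapsto\cC(z,z)$ is weakly continuous. Since $H\le\gamma$, we also have
\begin{equation}\label{eq:bounds}
\cC(z,z)\ge c\|z\|^2,\qquad|\cC(z,z')|\le C\|z\|\|z'\|
\end{equation}
with $c=\frac14\min G$ and $C=\gamma+\max G$.

\subsection{The execution game}

Trading is allowed on a nonempty compact set $S\subset[0,T]$, the \emph{calendar}. Intervals give continuous time and finite sets give discrete time. Trader $i\in\{1,\dots,N\}$ has an order $x_i\in\R$. Her \emph{pure strategies} are the flows $z^i=(\xi^i,\eta^i)$ on $S$ with $|\xi^i|-|\eta^i|=x_i$. A \emph{mixed strategy} is a random pure strategy of bounded volume. The traders randomize independently of each other and of $S^u$.

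The unaffected price contributes the constant $x_i\E S^u_0$ to the expected costs, and we drop it. Let $\bar z^{-i}:=\sum_{j\ne i}\E z^j$ be the mean flow of the competitors. By independence, trader $i$ minimizes
$$
J_i:=\E\,\cC\Big(\sum_jz^j,z^i\Big)=\E\,\cC\big(\bar z^{-i}+z^i,z^i\big).
$$

\begin{definition}[Equilibrium]\mbox{}\\
A pure strategy of trader $i$ is a \emph{best response} if it minimizes $z'\mapsto\cC(\bar z^{-i}+z',z')$. A profile of mixed strategies is an \emph{equilibrium} if every $z^i$ is almost surely a best response. It is \emph{pure} if every $z^i$ is deterministic.
\end{definition}

Traders do not observe each other's orders. In an equilibrium, they would gain nothing by reacting to $S^u$. Such a deviation is still independent of the competitors, so its expected impact costs are an average of those of pure strategies.

\section{Existence of equilibria}\label{sec:ex}

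Call $t\in S$ \emph{left-isolated} if $(t-\ep,t)\cap S=\emptyset$ for some $\ep>0$. We say that calendars $S_n\subset S$ \emph{approximate} $S$ if every $t\in S$ is a limit of points $t_n\in S_n$, with $t_n=t$ for large $n$ when $t$ is left-isolated. There are at most countably many left-isolated points, so every calendar is approximated by finite ones. For $S=[0,T]$, any grids that contain $0$ and have vanishing mesh will do.

\begin{theorem}[Existence and stability]\label{thm:ex}\mbox{}\\
Under Assumption~\ref{ass}, an equilibrium exists for every calendar $S$ and all orders $x_1,\dots,x_N\in\R$.

Moreover, let $S_n$ approximate $S$, let positive continuous kernels $G_n$ converge uniformly to $G$, and choose an equilibrium for each $(S_n,G_n)$. Then the laws of these equilibria are weakly relatively compact, every limit point is an equilibrium for $(S,G)$, and the total costs $\sum_iJ_i$ converge along the corresponding subsequence.
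\end{theorem}

The proof rests on two lemmas. The first provides compactness.

\begin{lemma}[Bounded volume]\label{lem:vol}\mbox{}\\
There are constants $v_0$ and $M$, depending only on $c$, $C$ and $\bar x:=\sum_i|x_i|$, such that every equilibrium satisfies $\sum_i\E\|z^i\|\le v_0$ and $\|z^i\|\le M$ a.s. Every equilibrium of the game with volumes capped at $M$ is an equilibrium of the original game.
\end{lemma}

\begin{proof}
Let $v_0$ be the largest root of $cv^2=C\bar x(\bar x+v)$. Choose $M\ge\bar x$ with $cw^2-Cv_0w>C\bar x(\bar x+v_0)$ for all $w>M$. Take an equilibrium of either game and put $v:=\sum_i\E\|z^i\|$. A single block order costs trader $i$ at most $C|x_i|(|x_i|+v)$. Hence \eqref{eq:bounds} and Jensen's inequality give $cv^2\le\sum_iJ_i\le C\bar x(\bar x+v)$, so $v\le v_0$. A pure strategy of volume $w>M$ costs at least $cw^2-Cv_0w$, which is more than the block order.
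\end{proof}

The second lemma is where the dynamic spread enters. No order improves anybody's price at once, so a trader loses almost nothing by moving slightly ahead of the others.

\begin{lemma}[Prices can be secured]\label{lem:sec}\mbox{}\\
Let $S_n$ approximate $S$, let $z_n\to z$ weakly be flows on $S$, and let $z'$ be a flow on $S$. For every $\ep>0$ there are flows $z'_n$ on $S_n$, with the same total purchases and sales as $z'$, such that
$$
\limsup_{n\to\infty}\cC(z_n+z'_n,z'_n)\le\cC(z+z',z')+\ep .
$$
\end{lemma}

\begin{proof}
We construct the purchases; the sales are treated in the same way. The flow $z=(\xi,\eta)$ charges a purchase at time $t$ the price $\phi(t):=p^{\gamma+G}_\xi(t)-p^H_\eta(t)$. Define $\phi_n$ from $z_n$ likewise. By \eqref{eq:sym}, moving all mass of $z'$ by a small distance changes $\cC(z',z')$ only slightly. Take a fine partition of $S$, and in each cell move the mass of $\xi'$ to a point where $\phi$ is at most its $\xi'$-average over the cell. We may thus assume that $\xi'$ has finite support. It now suffices to find, for given $t\in S$ and $\delta>0$, points $t_n\in S_n$ with
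$$
\limsup_n|t_n-t|\le\delta,\qquad\limsup_n\phi_n(t_n)\le\phi(t)+\delta .
$$
As $H(t,t)=0$, the function $H(s,t)1_{\{s<t\}}$ is continuous on $[0,T]^2$. Hence $p^H_{\eta_n}$ converges uniformly to the continuous function $p^H_\eta$, and only the term with $F:=\gamma+G>0$ needs attention.

If $t$ is left-isolated, take $t_n=t$. The integrand that defines $p^F_\xi(t)$ is then upper semicontinuous on $S$, so $\limsup_np^F_{\xi_n}(t)\le p^F_\xi(t)$. Otherwise choose $t'\in S$ and $t''$ with $t'<t''<t$, and $t_n\in S_n$ converging to $t'$. Then
$$
\limsup_np^F_{\xi_n}(t_n)\le\int_{[0,t'']}\hat F(s,t')\,\xi(ds)\le\int_{[0,t)}\hat F(s,t')\,\xi(ds).
$$
As $t'\nearrow t$, the last integral tends to a limit that is at most $p^F_\xi(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
We begin with the second statement. By Lemma~\ref{lem:vol}, all strategies take values in one weakly compact metrizable set of flows. Pass to a subsequence along which the law of each $z^i_n$ converges, and let $z^1,\dots,z^N$ be independent with the limit laws. The mean flows converge weakly. Replacing $G_n$ by $G$ changes all costs below by $o(1)$. Since $z\mapsto\cC(z,z)$ is continuous, the total costs $\sum_iJ^n_i$ converge to $\sum_iJ_i$.

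Let $V_i$ be the infimum of $\cC(\bar z^{-i}+z',z')$ over the pure strategies $z'$ of trader $i$ on $S$. Lemma~\ref{lem:sec} and the equilibrium property give $\limsup_nJ^n_i\le V_i$. Hence $\sum_iJ_i\le\sum_iV_i$. As $J_i\ge V_i$ for each $i$, we get $J_i=V_i$, so the limit is an equilibrium.

A game with compact metric strategy sets and continuous costs has a mixed equilibrium (Glicksberg, 1952). This applies to the capped game on a finite calendar. Lemma~\ref{lem:vol} removes the cap, and approximating $S$ by finite calendars proves the first statement.
\end{proof}

One may ask whether a narrower spread would be enough. In \eqref{eq:C}, take $\gamma=0$ and $H=\theta G$, so that a fraction $\theta\in[0,1]$ of the impact passes immediately to the opposite quote. The dynamic spread model is $\theta=0$. The zero spread model is $\theta=1$, for which nonexistence is known. The following result is proved in Appendix~\ref{app}.

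\begin{proposition}[A partial spread is not enough]\label{prop:theta}\mbox{}\\
Let $G(s,t)=e^{-(t-s)}$, $\gamma=0$, $H=\theta G$ and $S=[0,\frac1{10}]$. For every $\theta\in(0,1)$ there are $N$ and orders $x_1,\dots,x_N$ for which no equilibrium exists, pure or mixed.
\end{proposition}

\section{Preparations}\label{sec:prep}

From now on impact is purely transient, i.e.\ $\gamma=0$ and hence $H=0$.

\subsection{Reduction to a game of buyers}

If $x_i\ge0$ and $\eta^i\ne0$, then $(x_i\xi^i/|\xi^i|,0)$ is strictly cheaper than $(\xi^i,\eta^i)$, whatever the others do. So buyers only buy, sellers only sell, and the two groups do not interact. It is therefore enough to study buyers with orders $x_i>0$, and we set $x:=\sum_ix_i$. We drop the index $G$ from $p$ and $B$ and write
$$
u_\mu(t):=\int\hat G(s,t)\,\mu(ds),\qquad Q(\mu,\nu):=\frac12\int u_\mu\,d\nu,\qquad Q(\mu):=Q(\mu,\mu)=B(\mu,\mu).
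$$
A buyer who plays $\xi^i$ against the mean flow $m^{-i}$ pays $Q(\xi^i)+B(m^{-i},\xi^i)$. A single buyer of $x$ shares pays at best
$$
U_S(x):=\min\{Q(\xi)\,|\,\xi\ge0\text{ on }S,\ |\xi|=x\}=x^2U_S(1).
$$
The minimum is attained by compactness, and $U_S(1)>0$.

\subsection{Manipulation in the zero spread model}

In the zero spread model a strategy is a signed measure $\nu$, and it costs $Q(\nu)$. It is a \emph{round trip} if its total mass is zero.

\begin{definition}\label{def:pm}
The zero spread model admits \emph{price manipulation} on $S$ if $Q(\zeta)<0$ for some round trip $\zeta$ on $S$. It admits \emph{transaction-triggered price manipulation} on $S$ if $Q(\nu)<U_S(|\nu(S)|)$ for some signed measure $\nu$ on $S$.
\end{definition}

Under exponential resilience we put $\Lambda_t:=K_te^{2R_t}$. For smooth parameters, $\Lambda$ is nondecreasing exactly when $K'+2\rho K\ge0$. This is the criterion of Fruth, Sch\"oneborn and Urusov (2014) and Alfonsi and Infante Acevedo (2014). We need it in the following form.

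\begin{lemma}[Criterion for price manipulation]\label{lem:pm}\mbox{}\\
Assume exponential resilience.
\begin{enumerate}[(a)]
\item If $\Lambda$ is nondecreasing on $S$, then $Q(\nu)\ge0$ for all signed measures $\nu$ on $S$. If $\Lambda$ is strictly increasing on $S$, then $Q(\nu)>0$ unless $\nu=0$.
\item If $\Lambda$ is not nondecreasing on $[0,T]$, there are $a<b$ with $Q(\delta_s-\delta_b)<0$ for all $s\in[a,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\hat G(s,t)=\Lambda_{s\wedge t}e^{-R_s-R_t}$. Only the values of $\Lambda$ on $S$ matter, so we may assume that $\Lambda$ has the stated monotonicity on all of $[0,T]$. With $f(r):=\int_{[r,T]}e^{-R}d\nu$ we obtain
$$
2Q(\nu)=\Lambda_0f(0)^2+\int_0^Tf(r)^2\,d\Lambda_r\ge0 .
$$
If $\Lambda$ is strictly increasing and $Q(\nu)=0$, then the left-continuous function $f$ vanishes at $0$ and on a dense set. Hence $\nu=0$.

(b) There are $t_0<t_1$ and $\alpha>0$ such that $\Lambda e^{\alpha R}$ is smaller at $t_1$ than at $t_0$. Let $b>t_0$ minimize this function on $[t_0,t_1]$. For $s\in[t_0,b)$ and $r:=R_b-R_s>0$ we have $K_b\le K_se^{-(2+\alpha)r}$, so
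\begin{equation}\label{eq:pair}
2Q(\delta_s-\delta_b)=K_s+K_b-2K_se^{-r}\le K_s\big(1+e^{-(2+\alpha)r}-2e^{-r}\big)=K_s\big(-\alpha r+O(r^2)\big).
\end{equation}
This is negative for all $s<b$ close enough to $b$.
\end{proof}

\subsection{Some properties of best responses}

The \emph{marginal costs} of buyer $i$ are $g_i:=u_{\xi^i}+p_{m^{-i}}$. The first summand is continuous, and
\begin{equation}\label{eq:jump}
g_i(t)-g_i(t-)=\tfrac12G(t,t)\,m^{-i}(\{t\}),\qquad t>0 .
\end{equation}

\begin{lemma}[Optimality conditions]\label{lem:br}\mbox{}\\
Let $\xi^i$ be a best response to $m^{-i}$.
\begin{enumerate}[(a)]
\item We have $g_i=\inf_Sg_i$ almost everywhere with respect to $\xi^i$.
\item We have $Q(\zeta)\ge0$ for every round trip $\zeta$ on $\supp\xi^i$.
\item If $S=[a,b]$, then $\xi^i$ and $m^{-i}$ have no common atom in $(a,b]$.
\end{enumerate}
If there is no price manipulation on $S$, then (a) is also sufficient for a best response.
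\end{lemma}

\begin{proof}
Adding a round trip $\ep\zeta$ to $\xi^i$ changes the costs by $\ep\int g_i\,d\zeta+\ep^2Q(\zeta)$. This proves the last statement, and the choice $\zeta=x_i\delta_t-\xi^i$ with $\ep\searrow0$ proves (a). If $\zeta$ has a bounded density with respect to $\xi^i$, then small $\ep$ of both signs are feasible, so $Q(\zeta)\ge0$. A general round trip on $\supp\xi^i$ is approximated by finitely supported ones, in which each $\delta_t$ can be replaced by the normalized restriction of $\xi^i$ to a small neighbourhood of $t$. Since $\hat G$ is uniformly continuous, (b) follows. Finally, (c) follows from (a) and \eqref{eq:jump}.
\end{proof}

In a pure equilibrium with total flow $\xi:=\sum_j\xi^j$ we have $\int g_i\,d\nu=B(\xi,\nu)+B(\nu,\xi^i)$. Part (a) then reads
\begin{equation}\label{eq:foc}
B(\xi,\nu-\xi^i)+B(\nu-\xi^i,\xi^i)\ge0\qquad\text{for all $\nu\ge0$ on $S$ with }|\nu|=x_i .
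\end{equation}

Fruth, Sch\"oneborn and Urusov (2014) observed that a single buyer never finishes before the deadline. In the game there is one exception, a rush at the opening.

\begin{lemma}[Finishing early means rushing]\label{lem:early}\mbox{}\\
Assume exponential resilience and consider a pure equilibrium on $[a,b]$. Let $I$ be a nonempty set of buyers such that $b\notin\supp\xi^i$ for $i\in I$ and $\xi^j=x_j\delta_b$ for $j\notin I$. With $y:=\sum_{i\in I}x_i$, we have
$$
\xi^i=x_i\delta_a\quad\text{and}\quad\frac{x_i+y}{2y}\le e^{-(R_b-R_a)}\qquad\text{for all }i\in I.
$$
\end{lemma}

\begin{proof}
Let $v<b$ be the last point in the support of $\sum_{i\in I}\xi^i$. For $i\in I$ and $t\in(v,b)$ we have $g_i(t)=d(t):=\int_{[a,v]}G(s,t)\,\xi(ds)$, and $d$ is strictly decreasing on $[v,b]$.

Suppose that $v>a$. Let $i$ be the buyer with an atom at $v$ if there is one, and otherwise any buyer with $v\in\supp\xi^i$. By Lemma~\ref{lem:br}(c), nobody else has an atom at $v$. Thus $g_i(v-)=g_i(v)=d(v)$, and this is the infimum of $g_i$ by Lemma~\ref{lem:br}(a). That contradicts $d(t)<d(v)$. Hence $v=a$, and the inequality is $g_i(a)\le g_i(b-)$.
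\end{proof}

\section{Pure equilibria and price manipulation}\label{sec:pure}

We can now say when traders need to randomize. Statement (i) below concerns one trader in the zero spread model, while (iii) concerns several traders in the dynamic spread model.

\begin{theorem}[Characterization of pure existence]\label{thm:pure}\mbox{}\\
Assume exponential resilience and $\gamma=0$, and fix $N\ge2$. The following are equivalent.
\begin{enumerate}[(i)]
\item The zero spread model is free of price manipulation on $[0,T]$.
\item The function $\Lambda_t=K_te^{2R_t}$ is nondecreasing.
\item The game has a pure equilibrium for every window $[a,b]\subset[0,T]$ and all orders $x_1,\dots,x_N$.
\end{enumerate}
If $\Lambda$ is strictly increasing, then on every calendar $S$ there is exactly one equilibrium. It is pure, and it is the weak limit of the equilibria on any calendars that approximate $S$.
\end{theorem}

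One direction follows from Theorem~\ref{thm:ex} by convexity and holds for every kernel $G$.

\begin{proposition}[The game without price manipulation]\label{prop:convex}\mbox{}\\
Suppose that there is no price manipulation on $S$. Then the mean flows of any equilibrium form a pure equilibrium with the same costs $J_i$. If $Q(\zeta)>0$ for every round trip $\zeta\ne0$ on $S$, then the equilibrium is unique and pure.
\end{proposition}

\begin{proof}
With $m^i:=\E\xi^i$ we have $J_i=Q(m^i)+B(m^{-i},m^i)+\E Q(\xi^i-m^i)$, and $\xi^i-m^i$ is a round trip. As $m^i$ is itself a strategy, the last term vanishes and $m^i$ is a best response to $m^{-i}$. In the strict case we get $\xi^i=m^i$ a.s. Given two pure equilibria with differences $\zeta^i$, test \eqref{eq:foc} for each of them with the other and add up. This yields $Q(\sum_i\zeta^i)+\sum_iQ(\zeta^i)\le0$, so all $\zeta^i$ vanish.
\end{proof}

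\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Lemma~\ref{lem:pm} shows that (i) and (ii) are equivalent. Together with Theorem~\ref{thm:ex} and Proposition~\ref{prop:convex}, it also gives (iii) from (ii), and the final statement.

Suppose that (ii) fails, and take the window $[a,b]$ of Lemma~\ref{lem:pm}(b). Choose $\ep\in(0,1)$ with $1-\ep/2>e^{-(R_b-R_a)}$ and let $x_i:=\ep^i$. Assume that there is a pure equilibrium. If $b\in\supp\xi^j$, then Lemma~\ref{lem:br}(b) excludes every other point from this support, so $\xi^j=x_j\delta_b$. By Lemma~\ref{lem:br}(c) this happens for at most one $j$. Lemma~\ref{lem:early} applies to the nonempty set $I$ of the other buyers. For $i=\min I$ we have $y\le x_i/(1-\ep)$ and hence $(x_i+y)/(2y)\ge1-\ep/2$. This is a contradiction.
\end{proof}

The proof uses a special window and very unequal orders. Corollary~\ref{cor:rand} below gives nonexistence on the full horizon for all sufficiently small orders.

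\section{The costs of competition}\label{sec:cost}

The \emph{cost ratio} of an equilibrium of buyers is
$$
\cR:=\frac{\sum_iJ_i}{U_S(x)}\ge1 .
$$

\begin{theorem}[Three regimes]\label{thm:cost}\mbox{}\\
Let $\gamma=0$ and consider $N\ge2$ buyers with arbitrary orders.
\begin{enumerate}[(a)]
\item If the zero spread model is free of transaction-triggered price manipulation on $S$, then every equilibrium has $\cR\le\frac{2N}{N+1}$.
\item If $Q(\nu)\ge0$ for all signed measures $\nu$ on $S$, then every equilibrium has $\cR\le\big(\frac{2N}{N+1}\big)^2$. For exponential resilience and $S=[0,T]$, this hypothesis is equivalent to the absence of price manipulation.
\end{enumerate}
Within the class of models with exponential resilience, $S=[0,T]$ and equal orders, the following holds.
\begin{enumerate}[(a)]\setcounter{enumi}{2}
\item The bounds in (a) and (b) are attained.
\item Without further hypotheses, $\cR$ is unbounded. Moreover, for every $r<2e^{2N-3}$ there is a model in which every equilibrium has $\cR>r$.
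\end{enumerate}
\end{theorem}

\subsection{The two sharp bounds}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(a), (b)]
The equivalence in (b) is Lemma~\ref{lem:pm}. In both cases $Q$ is positive semidefinite on $S$, so by Proposition~\ref{prop:convex} we may assume that the equilibrium is pure. Let $\xi^*$ attain $U_S(x)$. Insert $\nu=\frac{x_i}x\xi^*$ into \eqref{eq:foc} and sum over $i$:
$$
Q(\xi)+\sum_iQ(\xi^i)\le B(\xi,\xi^*)+\sum_i\frac{x_i}xB(\xi^*,\xi^i)\le B(\xi,\xi^*)+B(\xi^*,\xi)=2Q(\xi,\xi^*).
$$
The second inequality holds because $G$ and all measures are nonnegative. Convexity gives $\sum_iQ(\xi^i)\ge Q(\xi)/N$, so
$$
Q(\xi)\le\frac{2N}{N+1}\,Q(\xi,\xi^*).
$$
Now (b) follows from $Q(\xi,\xi^*)^2\le Q(\xi)Q(\xi^*)$. In case (a), $\xi^*$ minimizes $Q$ among all signed measures of mass $x$ on $S$. Hence $Q(\xi-\xi^*,\xi^*)=0$, i.e.\ $Q(\xi,\xi^*)=U_S(x)$.
\end{proof}

The extremal patterns are the two borderline cases in the exponential price impact example of Fruth, Sch\"oneborn and Urusov (2014).

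\begin{proof}[Proof of Theorem~\ref{thm:cost}(c)]
Let $\rho\equiv1$, $T\ge\log N$ and $x_i=x/N$.

First take $K_t=e^{-t}$. Then $\Lambda$ is strictly increasing and $u_{\delta_T}\equiv e^{-T}$. A signed measure $\nu$ of mass $y$ has $Q(\nu)=\frac12y^2e^{-T}+Q(\nu-y\delta_T)$. So there is no transaction-triggered price manipulation, and $U_S(x)=\frac12x^2e^{-T}$. The equilibrium is unique and pure, hence symmetric. By Lemma~\ref{lem:br}(c) it has no atom at $T$. Since $\frac{N+1}{2N}>e^{-T}$, Lemma~\ref{lem:early} shows that $T\in\supp\xi^i$. Therefore $\inf g_i=g_i(T-)=xe^{-T}$, and
$$
\Big(1+\frac1N\Big)Q(\xi)=\sum_i\int g_i\,d\xi^i=x^2e^{-T}=2U_S(x).
$$

Next take $K_t=e^{-2t}$. Then $Q(\nu)=\frac12(\int e^{-t}\nu(dt))^2$ and $U_S(x)=\frac12x^2e^{-2T}$. Put
$$
Y_t:=\frac{(Ne^{t-T}-1)^+}{N-1},\qquad\xi(dt):=e^t\,dY_t,\qquad\xi^i:=\frac\xi N,\qquad\text{so that}\quad x=\frac{N+1}{2N}e^T .
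$$
The marginal costs are $g_i(t)=e^{-t}\big(\frac1N+\frac{N-1}NY_t\big)=\max\{e^{-t}/N,e^{-T}\}$. They are minimal on $\supp\xi=[T-\log N,T]$, so this is an equilibrium by Lemma~\ref{lem:br}. As $Q(\xi)=\frac12$, its ratio is $\big(\frac{2N}{N+1}\big)^2$.
\end{proof}

\subsection{Runs}\label{sec:runs}

When depth grows quickly, each buyer would like to wait, but not longer than the others. The resulting race can move all trading to the opening. We call the profile $\xi^i=x_i\delta_0$ the \emph{run}.

\begin{proposition}[Runs]\label{prop:run}\mbox{}\\
Let $S=[0,T]$, $x_i=1$ for all $i$, $N\ge2$ and $G(s,t)=K_se^{-\rho(t-s)}$, where $K>0$ is continuous and strictly decreasing and $\rho\ge0$ is constant.
\begin{enumerate}[(a)]
\item For all sufficiently small $\rho$, the run is an equilibrium.
\item If $\rho=0$ and $K_0/K_T<2e^{2N-3}$, there is no other equilibrium, pure or mixed.
\end{enumerate}
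\end{proposition}

\begin{proof}
We may assume $K_0=1$.

(a) Put $\omega:=e^{-\rho T}$ and $k:=\min G$. A buyer who postpones $\beta\in[0,1]$ shares pays at least
$$
(N-\beta)\Big(\frac{1-\beta}2+\beta\omega\Big)+\frac{k\beta^2}2=\frac N2+\beta\Big[(N-\beta)\Big(\omega-\frac12\Big)-\frac12+\frac{k\beta}2\Big],
$$
while the run costs her $N/2$. The bracket is affine in $\beta$. It is nonnegative at $\beta=0$ and $\beta=1$ once $\omega\ge\max\{\frac34,1-\frac k2\}$, which holds for small $\rho$.

(b) For $s<t$ we have $2Q(\delta_s-\delta_t)=K_t-K_s<0$. By Lemma~\ref{lem:br}(b), each buyer in an equilibrium places one block at a random time, and her mean flow $m^i$ is the law of that time. A block at $t$ costs her $c_i(t):=K_t/2+p_{m^{-i}}(t)$. Thus $c_i\ge J_i$, with equality $m^i$-a.e. For $t>0$ define
$$
P_i(t):=J_i+\int_{[0,t)}K\,dm^i,\qquad h(t):=\frac{K_t}2+\sum_j\int_{[0,t)}K\,dm^j,
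$$
and let $P_i(t+)$, $t\ge0$, include the atom at $t$. Since $c_i(t-)-J_i=h(t)-P_i(t)$ and $J_i\le c_i(t-)\le c_i(t)$, we have $P_i\le h$ on $(0,T]$, with equality $m^i$-a.e. We claim that
\begin{equation}\label{eq:behind}
P_i(t+)<P_j(t+)\quad\text{implies}\quad m^i((t,T])=0 .
\end{equation}
Indeed, for $m^i$-a.e.\ $t'>t$ we have $P_i(t')\ge P_j(t')\ge P_j(t+)$, so $\int_{(t,t')}K\,dm^i$ is bounded away from zero. If $m^i$ had mass after $t$, this would fail on an initial portion of that mass.

We next show that the equilibrium is symmetric. Let $\pi_i:=m^i(\{0\})$. From $J_i\le c_i(0)$ we get $P_i(0+)\le\frac12(1+\pi_i+\sum_j\pi_j)$, with equality if $\pi_i>0$. If $\pi_i<\pi_j$, then \eqref{eq:behind} forces $\pi_i=1$, which is absurd. So all $\pi_i$ equal some $\pi$. Assume that the equilibrium is not the run, i.e.\ $\pi<1$. By \eqref{eq:behind} all $P_i(0+)$ coincide, and hence all $J_i$ equal some $J$.

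Suppose that $m^i\ne m^j$, and let $t$ be the infimum of the times $t'$ with $P_i(t'+)\ne P_j(t'+)$. The two measures agree on $[0,t)$. Exchanging $i$ and $j$ if necessary, we have $P_i(t'+)<P_j(t'+)$ for times $t'\ge t$ arbitrarily close to $t$. Then $m^i((t,T])=0$ by \eqref{eq:behind}, and $m^i(\{t\})\le m^j(\{t\})$ by right-continuity. So $m^i\le m^j$, which is impossible for distinct probability measures. Thus all $m^i$ equal one measure $m$. By Lemma~\ref{lem:br}(c) it has no atom in $(0,T]$.

Finally, let $n:=N-1$ and $w(t):=2J-2n\int_{[0,t)}K\,dm$. Then $w=K$ holds $m$-a.e.\ on $(0,T]$. Hence $dw=-2nw\,dm$ there, and $w(t)=w(0+)e^{-2nm((0,t])}$. Moreover $2J\le1+n\pi$, so $w(0+)\le1-n\pi$. At the last point $v>0$ of $\supp m$, continuity gives
$$
K_T\le K_v=w(v)\le(1-n\pi)e^{2n\pi}e^{-2n}\le\tfrac12e^{1-2n},
$$
since $(1-y)e^{2y}\le e/2$ for all $y$. This contradicts $1/K_T<2e^{2N-3}$.
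\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(d)]
In Proposition~\ref{prop:run} we have $U_S(N)\le K_TN^2/2$, and the run costs $K_0N^2/2$ in total. As $K_0/K_T$ is arbitrary, part (a) shows that $\cR$ is unbounded. Now choose $K$ with $r<K_0/K_T<2e^{2N-3}$. By part (b) and Theorem~\ref{thm:ex}, the total costs of any sequence of equilibria converge to $K_0N^2/2$ as $\rho\searrow0$. So for small $\rho>0$ every equilibrium has $\cR>r$.
\end{proof}

\subsection{A calendar that restores the first bound}

The times at which a single optimal buyer trades do not depend on the size of her order, by scaling. Closing the market at all other times does not harm her, and it puts every pattern into the first regime.

\begin{corollary}[Trading halts]\label{cor:cal}\mbox{}\\
Let $\gamma=0$ and let $G>0$ be any continuous kernel. Let $\xi^*$ attain $U_{[0,T]}(1)$ and put $S^*:=\supp\xi^*$. For any number $N$ of buyers and any orders, the game on $S^*$ has a pure equilibrium, and every equilibrium satisfies
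$$
\sum_iJ_i\le\frac{2N}{N+1}\,U_{[0,T]}(x).
$$
Under exponential resilience the equilibrium on $S^*$ is unique.
\end{corollary}

\begin{proof}
Clearly $U_{S^*}=U_{[0,T]}$. Apply Lemma~\ref{lem:br} to a buyer without competitors. The continuous function $u_{\xi^*}$ is constant on $S^*$, and $Q\ge0$ for round trips on $S^*$. A signed measure $\nu$ of mass $y$ on $S^*$ therefore satisfies
$$
Q(\nu)=y^2Q(\xi^*)+Q(\nu-y\xi^*)\ge U_{S^*}(|y|).
$$
So there is no transaction-triggered price manipulation on $S^*$, and Theorem~\ref{thm:ex}, Proposition~\ref{prop:convex} and Theorem~\ref{thm:cost}(a) apply. (For $N=1$ the bound is trivial.) Under exponential resilience, take $s<t$ in $S^*$ and $\nu=e^{R_t}\delta_t-e^{R_s}\delta_s$. Its mass is positive, so $\Lambda_t-\Lambda_s=2Q(\nu)>0$. Uniqueness follows from Lemma~\ref{lem:pm}(a) and Proposition~\ref{prop:convex}.
\end{proof}

\section{Examples}\label{sec:examples}

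Throughout this section, resilience is exponential, $\gamma=0$ and $S=[0,T]$. We start with constant liquidity, the setting of the nonexistence results for zero spread.

\begin{example}[Constant liquidity]\mbox{}\\
Let $K$ and $\rho$ be constant, $N\ge2$ and $x_i=x/N$. By Theorem~\ref{thm:pure} there is exactly one equilibrium, and we identify it by Lemma~\ref{lem:br}. In the run, $g_i(0)=\frac{N+1}{2N}Kx$ and $g_i(t)=Kxe^{-\rho t}$ for $t>0$. So the run is the equilibrium if $e^{\rho T}\le\frac{2N}{N+1}$.

Otherwise, put $w_t:=\exp\big(-\frac{N+1}{N-1}\rho(T-t)\big)$ and choose $\tau\in(0,T)$ with
\begin{equation}\label{eq:tau}
\frac{N+w_\tau}{2N}e^{\rho\tau}+\frac{1-w_\tau}{N+1}e^{-\rho\tau}=1 .
\end{equation}
This is possible because the left-hand side is below one at $0$ and above one at $T$. The equilibrium is $\xi^i=\xi/N$ with
$$
\xi=\frac{\lambda}{K(N+1)}\Big[(N+w_\tau)e^{\rho\tau}\,\delta_0+N\rho\Big(1+\frac{2w_t}{N-1}\Big)1_{[\tau,T]}(t)\,dt\Big],
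$$
where $\lambda>0$ is fixed by $|\xi|=x$. Indeed, $g_i(t)=p_\xi(t)+\frac KN\int_t^Te^{-\rho(s-t)}\xi(ds)$ for $t>0$. On $[\tau,T]$ the two summands are $\lambda\frac{N+w_t}{N+1}$ and $\lambda\frac{1-w_t}{N+1}$, so $g_i=\lambda$. On $(0,\tau)$ we have
$$
g_i(t)=\frac\lambda{N+1}\Big[(N+w_\tau)e^{\rho(\tau-t)}+(1-w_\tau)e^{-\rho(\tau-t)}\Big]\ge\lambda ,
$$
and \eqref{eq:tau} says that $g_i(0)=\lambda$. The buyers place an opening block, pause, and then trade at an increasing rate. The closing block of a single buyer has disappeared.
\end{example}

With many small buyers the equilibrium flow becomes explicit for every pattern, whether or not it admits manipulation.

\begin{proposition}[Many small buyers]\label{prop:many}\mbox{}\\
Consider any sequence of equilibria of games with $\sum_ix_i=x$ and $\max_ix_i\to0$. The mean total flow converges weakly to
$$
m=\lambda\Big[\frac2{K_0}\,\delta_0+\frac{\rho_t}{K_t}1_{\{R_t>\log2\}}\,dt\Big],
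$$
where $\lambda$ is fixed by $|m|=x$. The total costs converge to $\lambda x$.
\end{proposition}

After the opening block, the market thus rests for exactly one half-life of the impact. It then trades in proportion to depth times resilience.

\begin{proof}
Let $m_n$ be the mean total flow in the $n$-th game, and let $m$ be a weak limit point. The total costs are $Q(m_n)+O(\sum_ix_i^2)$, and $|g_i-p_{m_n}|\le Cx_i$. Taking expectations in $\int g_i\,d\xi^i\le x_ig_i(t)$ and summing over $i$ gives
$$
Q(m_n)\le x\,p_{m_n}(t)+2C\sum_ix_i^2,\qquad t\in[0,T].
$$
Along the subsequence, $\limsup_np_{m_n}(t)\le p_m(t)$ holds at $t=0$ and wherever $m$ has no atom. With $\lambda:=Q(m)/x>0$ we obtain $p_m(0)\ge\lambda$ and $p_m(t)\ge p_m(t-)\ge\lambda$ for all $t>0$. Since $\int p_m\,dm=\lambda x$, we have $p_m=\lambda$ $m$-a.e. Hence $m$ has no atom in $(0,T]$, and $m(\{0\})=2\lambda/K_0$. The continuous nondecreasing function $Y_t:=\int_{[0,t]}Ke^R\,dm$ starts at $2\lambda$, dominates $\lambda e^{R_t}$, and increases only where it equals $\lambda e^{R_t}$. Therefore $Y_t=\lambda\max\{2,e^{R_t}\}$, which identifies $m$.
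\end{proof}

\begin{corollary}[Small buyers must randomize]\label{cor:rand}\mbox{}\\
Let $K$ be continuously differentiable and $\rho$ continuous. Suppose that $K'_t+2\rho_tK_t<0$ at some $t$ with $R_t>\log2$. Then there is $\ep>0$ such that no game of buyers with $\max_ix_i\le\ep x$ has a pure equilibrium.
\end{corollary}

\begin{proof}
Choose $\alpha>0$ and an open interval $I\subset(0,T)$ on which $R>\log2$ and $K'+(2+\alpha)\rho K<0$. By the estimate \eqref{eq:pair}, we may shorten $I$ so that $Q(\delta_s-\delta_{s'})<0$ for all $s\ne s'$ in $I$. In a pure equilibrium, Lemma~\ref{lem:br}(b) and (c) show that $\xi$ consists on $I$ of finitely many atoms, each belonging to a single buyer. Suppose that buyer $i$ has one at $s\in I$. For $t=s$ and for $t$ slightly larger,
$$
g_i(t)=e^{-R_t}\int_{[0,s]}Ke^R\,d\xi+K_te^{R_t}\int_{(s,T]}e^{-R}\,d\xi^i .
$$
This is strictly decreasing in $t$, contrary to Lemma~\ref{lem:br}(a). So every pure equilibrium has $\xi(I)=0$. By scaling we may take $x=1$. The limit in Proposition~\ref{prop:many} charges the open set $I$, so pure equilibria cannot exist along a sequence with $\max_ix_i\to0$.
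\end{proof}

\section{Conclusion}\label{sec:concl}

For continuous deterministic liquidity, the dynamic spread gives the open-loop execution game an equilibrium in continuous time. It does not make the manipulation conditions of the zero spread model irrelevant. With purely transient impact and exponential resilience, they decide whether pure equilibria always exist and how expensive competition can be.

Several questions remain open. With permanent impact we have proved only existence and stability. We do not know how large the cost ratio of the best equilibrium can be; $2e^{2N-3}$ is a lower bound for its supremum. Stochastic liquidity and strategies that react to the orders of competitors are not covered.

\appendix

\section{Proof of Proposition~\ref{prop:theta}}\label{app}

Here $\cC(z,z)=\theta Q(\xi-\eta)+(1-\theta)\big(Q(\xi)+Q(\eta)\big)$. By Lemma~\ref{lem:pm}(a) this form is strictly positive definite on pairs of signed measures, and \eqref{eq:bounds} holds with a constant $c>0$ depending on $\theta$. The proof of Proposition~\ref{prop:convex} uses only bilinearity and definiteness. It shows that an equilibrium, if there is one, is pure and unique. With $z:=\sum_jz^j$, it satisfies
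\begin{equation}\label{eq:foc2}
\cC(z,z'-z^i)+\cC(z'-z^i,z^i)\ge0\qquad\text{for all pure strategies $z'$ of trader }i.
\end{equation}
For any pure profile, define the marginal costs $g_i^+$ of buying and $g_i^-$ of selling by
$$
\cC(z,z')+\cC(z',z^i)=\int g_i^+\,d\xi'+\int g_i^-\,d\eta'.
$$

\emph{Case $\theta>\frac12$.} Take $x_i=1/N$ and suppose that there is an equilibrium. By uniqueness $z^i=z/N$, and by Lemma~\ref{lem:vol} the volume of $z=(\xi,\eta)$ is bounded uniformly in $N$. So $g_i^+=p_{\xi-\theta\eta}+O(1/N)$ and $g_i^-=p_{\eta-\theta\xi}+O(1/N)$, uniformly on $S$. Let $\lambda:=\inf g_i^+$. Adding a purchase and a sale in \eqref{eq:foc2} shows that $g_i^-\ge-\lambda$. Testing with single block orders then shows that $g_i^+=\lambda$ $\xi$-a.e.\ and $g_i^-=-\lambda$ $\eta$-a.e. Consequently $\lambda=(1+\frac1N)\cC(z,z)\ge c$.

For large $N$, the inequality $g_i^+(0)\ge c$ forces $\xi(\{0\})>0$, and so $g_i^+(0)=\lambda$. Note that $p_\mu(0+)=2p_\mu(0)$ for every $\mu$. If $\eta(\{0\})=0$, then $g_i^-(0+)=-2\theta\lambda+O(1/N)$. If $\eta(\{0\})>0$, then $g_i^-(0)=-\lambda$ and $g_i^-(0+)=-2\lambda+O(1/N)$. Both contradict $g_i^-\ge-\lambda$ for large $N$.

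\emph{Case $\theta\le\frac12$.} Take $x_1=x_2=1$ and $x_3=-\theta$, and suppose that $(z^i)$ is an equilibrium. For $h\in S$ consider the profile $y^1_h=y^2_h=(\delta_0,0)$, $y^3_h=(0,\theta\delta_h)$, with sum $y_h$. As $h\searrow0$, its marginal costs converge boundedly to the following values of $(g_i^+,g_i^-)$:
$$
\begin{array}{c|cc}
 & t=0 & t>0\\ \hline
i=1,2 & \big(\frac32,\,-\frac32\theta\big) & \big((2-\theta^2)e^{-t},\,-\theta e^{-t}\big)\\[2pt]
i=3 & \big(1-\theta^2,\,0\big) & \big((2-\theta^2)e^{-t},\,-\theta e^{-t}\big)
\end{array}
$$
Since $\frac74e^{-1/10}>\frac32$, these limits satisfy $g_i^+\ge\lambda_i$ and $g_i^-\ge-\lambda_i$ with $\lambda_1=\lambda_2=\frac32$ and $\lambda_3=\theta$. Their integral against $z^i$ is thus at least $\lambda_ix_i$. The integral of the marginal costs against $y^i_h$ tends to $\lambda_ix_i$, because $g_3^-(h)=\theta-2\theta e^{-h}$. Hence
$$
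\liminf_{h\searrow0}\big[\cC(y_h,z^i-y_h^i)+\cC(z^i-y_h^i,y_h^i)\big]\ge0 .
$$
Adding \eqref{eq:foc2} with $z'=y^i_h$ and summing over $i$ gives
$$
\limsup_{h\searrow0}\Big[\cC(z-y_h,z-y_h)+\sum_i\cC(z^i-y^i_h,z^i-y^i_h)\Big]\le0 .
$$
So $z^i=y^i_0$ for all $i$, and the seller pays $\theta^2/2-\theta^2$. By selling at a small time $h>0$ she would pay only $\theta^2/2-2\theta^2e^{-h}$. This is a contradiction. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alfonsi, A., and J. Infante Acevedo, 2014, Optimal execution and price manipulations in time-varying limit order books, \emph{Applied Mathematical Finance} 21.
\item Alfonsi, A., A. Schied, and A. Slynko, 2012, Order book resilience, price manipulation, and the positive portfolio problem, \emph{SIAM Journal on Financial Mathematics} 3.
\item Bank, P., and A. Fruth, 2014, Optimal order scheduling for deterministic liquidity patterns, \emph{SIAM Journal on Financial Mathematics} 5.
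\item Baye, M., D. Kovenock, and C. de Vries, 1996, The all-pay auction with complete information, \emph{Economic Theory} 8.
\item Bernardo, A., and I. Welch, 2004, Liquidity and financial market runs, \emph{Quarterly Journal of Economics} 119.
\item Campbell, S., and M. Nutz, 2025a, Optimal execution among $N$ traders with transient price impact, arXiv:2501.09638.
\item Campbell, S., and M. Nutz, 2025b, Randomization in optimal execution games, arXiv:2503.08833.
\item Dasgupta, P., and E. Maskin, 1986, The existence of equilibrium in discontinuous economic games, I: Theory, \emph{Review of Economic Studies} 53.
\item Fruth, A., T. Sch\"oneborn, and M. Urusov, 2014, Optimal trade execution and price manipulation in order books with time-varying liquidity, \emph{Mathematical Finance} 24; arXiv:1109.2631.
\item Glicksberg, I., 1952, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, \emph{Proceedings of the American Mathematical Society} 3.
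\item Harks, T., S. Heinz, and M. Pfetsch, 2009, Competitive online multicommodity routing, \emph{Theory of Computing Systems} 45.
\item Huberman, G., and W. Stanzl, 2004, Price manipulation and quasi-arbitrage, \emph{Econometrica} 72.
\item Obizhaeva, A., and J. Wang, 2013, Optimal trading strategy and supply/demand dynamics, \emph{Journal of Financial Markets} 16.
\item \emph{Optimal execution games with power-law transient impact}, preprint, arXiv:2612.50826.
\item Reny, P., 1999, On the existence of pure and mixed strategy Nash equilibria in discontinuous games, \emph{Econometrica} 67.
\item Rosen, J., 1965, Existence and uniqueness of equilibrium points for concave $N$-person games, \emph{Econometrica} 33.
\item Schied, A., E. Strehle, and T. Zhang, 2017, High-frequency limit of Nash equilibria in a market impact game with transient price impact, \emph{SIAM Journal on Financial Mathematics} 8.
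\item Schied, A., and T. Zhang, 2019, A market impact game under transient price impact, \emph{Mathematics of Operations Research} 44.
\item Sch\"oneborn, T., 2008, \emph{Trade execution in illiquid markets: Optimal stochastic control and multi-agent equilibria}, Ph.D. thesis, TU Berlin.
\item Simon, L., 1987, Games with discontinuous payoffs, \emph{Review of Economic Studies} 54.
\item Strehle, E., 2017, Optimal execution in a multiplayer model of transient price impact, \emph{Market Microstructure and Liquidity} 3; arXiv:1609.00599.
\end{list}

\end{document}
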